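# How Many Rounds Does pFedBayes Need? A Lower Bound on Alternating Minimization for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

pFedBayes learns a factorized Gaussian prior shared by $N$ clients with $n$ samples each. Its published rate for $\beta$-Hölder regression, $n^{-2\beta/(2\beta+d)}$ up to logarithms, concerns the optimum of its objective and does not improve with $N$. This paper asks how much improvement $t$ rounds of alternating minimization can deliver, for a fixed KL weight $\zeta\ge2$. For every architecture and every $N$, if the first-round objective is $O(n)$, then networks drawn from the clients' distributions have worst-case error at least $(nt)^{-2\beta/d}$, up to logarithms of $t$ and of the number of parameters. Without that condition, the error plus the time-averaged objective per sample is at least $(nt)^{-2\beta/(2\beta+d)}$, up to such logarithms. For large $N$ and $t\gtrsim\log(nt)$, a linear model attains both bounds up to logarithms, the first when $\beta\le\min(1,d/2)$ and the second when $\beta\le1$. Finally, in a linear example with two parameters and any initial variances, exact alternation keeps an error of order at least $1/n$ for $e^{cn}$ rounds, although minimizing the objective gives error $O(1/(Nn))$.

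## 1 Introduction

Clients with little data join a federation in order to learn more than they could alone. In pFedBayes (Zhang et al., 2022), they do so through a Gaussian prior on the weights of a neural network. Each client fits a variational posterior under this prior, and the server refits the prior to the posteriors.

The generalization bound stated for pFedBayes has the rate that one client can attain by itself. When the clients agree, much more is statistically possible. If they share a Lipschitz regression function, for instance, a single exchange of histogram counts and sums gives the minimax rate for all $Nn$ samples. Can the alternation between posteriors and prior realize such a gain in few rounds, given a good enough architecture?

We show that it cannot, unless the objective is correspondingly large along the way. Every movement of the prior is paid for by a decrease of the objective. The objective is an average over clients, so adding clients does not enlarge this budget. Starting from an objective of order $n$, the clients' distributions acquire about $nt$ nats on the target in $t$ rounds at most, however many clients take part.

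### 1.1 Main Contributions

All results assume Gaussian noise and KL weight $\zeta\ge2$; the experiments of Zhang et al. use $\zeta=10$. The error is their averaged Hellinger error of a sampled network.

First, we prove a lower bound on the error after $t$ rounds in terms of the cumulative objective (Theorem 1). It holds for every measurable model with $T$ real parameters, so for networks of any depth, width and activation with all layers trained. It does not depend on $N$ and depends on $T$ only through $\log T$. It applies to every run that satisfies a descent inequality. This includes the exact server update combined with any client solver that does not increase the objective.

Second, we show that this trade-off is sharp up to logarithms, for $\beta\le\min(1,d/2)$, large $N$, $t\gtrsim\log(nt)$, and cumulative objectives from about $(nt)^{d/(2\beta+d)}$ to about $nt$ (Theorem 2).

Third, we give a linear example with correlated features in which exact alternation needs exponentially many rounds to improve on the single-client rate (Theorem 3).

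These results concern the alternating scheme. The stochastic implementation in Algorithm 1 of Zhang et al. is covered by Theorem 1 only when its run satisfies the descent inequality, which we do not claim in general.

### 1.2 Related Works

**Bayesian federated learning.** Zhang et al. (2022, 2023) study the error at the optimum of pFedBayes and of its sparse and clustered variants. Zhu et al. (2023) train a related model by variational EM. Kim and Hospedales (2025) give an $O(t^{-1/2})$ optimization bound for a hierarchical model under regularity assumptions. We know of no earlier lower bound on the number of rounds for this family that holds for all architectures.

**Communication lower bounds.** Arjevani and Shamir (2015) and, for personalization, Hanzely et al. (2020) construct convex objectives that are hard for a class of algorithms. Such results leave open whether a different model of the same data could be trained quickly. In Theorem 1 the learner chooses the model.

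**Convergence of EM.** The descent inequality that we use is standard, and Kunstner et al. (2021) derive upper bounds from it. EM is known to be slow when a variance component is small, and reparametrization is a known remedy (Meng and van Dyk, 1998; Liu et al., 1998). The mechanism of Theorem 3 is related to the slowness of step sizes $c/t$ noted by Nemirovski et al. (2009). Here the algorithm imposes that schedule on itself.

**Speed limits and hierarchical priors.** Ollivier et al. (2017) bound the speed of a natural-gradient flow in the Fisher metric. Seroussi et al. (2023) and Kobayashi and Dechant (2026) give thermodynamic speed limits for learning dynamics. Our use of Cauchy–Schwarz along the trajectory is the usual step in such arguments. The two-level change of measure follows Pentina and Lampert (2014) and Amit and Meir (2018). The new ingredient is Lemma 2. It represents a data-dependent prior within a fixed hierarchy, at a cost governed by the distance the prior has travelled instead of by its dimension.

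## 2 Personalized Bayesian Federated Learning Model

Client $i\in\{1,\dots,N\}$ holds $n$ independent samples
$$y_j^i=f(x_j^i)+\varepsilon_j^i,\qquad \varepsilon^i_j\sim\mathcal N(0,1),$$
independently of the other clients. All clients share the same $f$, which is the most favorable case for collaboration.

A *model* is a measurable map $(\theta,x)\mapsto f_\theta(x)$ with $\theta\in\mathbb R^T$. Let $\mathcal Q$ be the set of nondegenerate Gaussians on $\mathbb R^T$ with diagonal covariance. The log-likelihood ratio of client $i$ is
$$l^i(\theta)=\frac12\sum_{j=1}^n\Big[\big(y^i_j-f_\theta(x^i_j)\big)^2-(\varepsilon^i_j)^2\Big].$$
For $q=(q^1,\dots,q^N)\in\mathcal Q^N$ and $w\in\mathcal Q$, the pFedBayes objective is
$$J(q,w)=\frac1N\sum_{i=1}^N\Big[\mathbb E_{q^i}\,l^i(\theta)+\zeta\,\mathrm{KL}(q^i\|w)\Big].\tag{1}$$
Subtracting $(\varepsilon_j^i)^2$ does not affect the optimization. With this centering, $J$ is the quantity that Zhang et al. bound in their Lemma 2 in order to obtain their rate.

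Let $\mu_{i,k}$ and $\sigma_{i,k}^2$ be the means and variances of $q^i$. The minimizer of (1) over $w$ matches moments:
$$\mu_{w,k}=\frac1N\sum_i\mu_{i,k},\qquad \sigma_{w,k}^2=\frac1N\sum_i\big[\sigma_{i,k}^2+(\mu_{i,k}-\mu_{w,k})^2\big].\tag{2}$$

A *run* starts from a fixed $w_0\in\mathcal Q$. In round $s\ge1$, the clients receive $w_{s-1}$ and produce $q_s\in\mathcal Q^N$, and the server then produces $w_s\in\mathcal Q$. The iterates may depend on the data and on independent randomness, but not otherwise on $f$. We write $J_s=J(q_s,w_{s-1})$.

A run is an *alternating minimization* if the server uses (2) and
$$J(q_s,w_{s-1})\le J(q_{s-1},w_{s-1}),\qquad q_0=(w_0,\dots,w_0).$$
Thus a client may solve its problem globally, take a few descent steps, or stay idle. The alternation is *exact* if $q_s$ minimizes $J(\cdot,w_{s-1})$.

The error in round $t$ is
$$\mathrm{Err}_t=\frac1N\sum_{i=1}^N\int d_H^2(f_\theta,f)\,q_t^i(d\theta),\qquad d_H^2(g,f)=\mathbb E_X\Big[1-e^{-(g(X)-f(X))^2/8}\Big],$$
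where $X$ follows the client's input distribution.

## 3 Theoretical Analysis

This section states the lower bound. Proofs are given in the appendices. Throughout, $c$ and $C$ denote positive constants that depend at most on $\beta$ and $d$.

**Assumption 1.** The inputs are uniform on $[0,1]^d$, $\zeta\ge2$, and $f$ lies in the unit ball $\mathcal H$ of $C^\beta([0,1]^d)$.

For $\beta\le1$, membership in $\mathcal H$ means $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_\infty^\beta$.

**Assumption 2.** There is $\lambda\in(0,1]$ such that, for all $f\in\mathcal H$ and $s\ge1$,
$$\mathbb EJ_{s+1}+\lambda\zeta\,\mathbb E\,\mathrm{KL}(w_s\|w_{s-1})\le \mathbb EJ_s .$$

**Remark 1.** Every alternating minimization satisfies Assumption 2 with $\lambda=1$. Indeed, $\log(w_s/w_{s-1})$ is a linear combination of the functions $1,\theta_k,\theta_k^2$. By (2), it has the same mean under $w_s$ as under $N^{-1}\sum_iq_s^i$. Hence
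$$J(q_s,w_{s-1})-J(q_s,w_s)=\zeta\,\mathrm{KL}(w_s\|w_{s-1}),$$
and the next client step does not increase $J$.

Define
$$\gamma=\frac{2\beta}{2\beta+d},\qquad \Lambda=\frac{\log(et)\log(eT)}{\lambda},$$
$$\mathcal E_t=\sup_{f\in\mathcal H}\mathbb E\,\mathrm{Err}_t,\qquad U_t=\sup_{f\in\mathcal H}\sum_{s=1}^t(\mathbb EJ_s)_+ .$$

We first bound how far the prior can travel. KL divergence is unsuitable for this purpose: doubling a variance has constant cost per round, yet $\mathrm{KL}(w_t\|w_0)$ then grows exponentially. We use the hyperbolic metric $\rho$ on univariate Gaussians, given by
$$\cosh\rho\big(\mathcal N(\mu,\tau^2),\mathcal N(\mu',\tau'^2)\big)=1+\frac{(\mu-\mu')^2+(\tau-\tau')^2}{2\tau\tau'}.$$
If $\rho_k$ is the distance between the $k$-th marginals of $w$ and $w'$, set
$$\Delta(w,w')^2=\sum_{k=1}^T\min(\rho_k^2,\rho_k).$$

**Lemma 1.** *$\Delta$ is a metric on $\mathcal Q$, and $\Delta(w',w)^2\le9\,\mathrm{KL}(w'\|w)$. If Assumption 2 holds and $\mathbb EJ_1<\infty$, then*
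$$\mathbb E\,\Delta(w_{t-1},w_0)^2\le\frac{9\log(et)}{\lambda\zeta}\sum_{s=1}^t(\mathbb EJ_s-\mathbb EJ_t).$$

Next, we convert distance into information. The learned prior depends on the data, so it cannot itself serve as a reference measure. Discretizing its parameters would cost order $T$ nats. The following lemma avoids this cost.

**Lemma 2.** *There are a distribution $\Pi_0$ of a hyperparameter $\omega$ and distributions $w^\omega$ on $\mathbb R^T$, depending only on $w_0$, with the following property. For every $w\in\mathcal Q$ there is a distribution $\Pi_w$ such that*
$$\mathrm{KL}(\Pi_w\|\Pi_0)\le1+C\log(eT)\,\Delta(w,w_0)^2,$$
*and every $q\in\mathcal Q$ can be written as $q=\int q^\omega\,\Pi_w(d\omega)$ with*
$$\int \mathrm{KL}(q^\omega\|w^\omega)\,\Pi_w(d\omega)\le\tfrac32\,\mathrm{KL}(q\|w).$$

All clients share the same $\Pi_w$, so its cost is paid only once. This also controls how far the objective can fall through fitting noise, even when $T\gg Nn$. The two lemmas lead to the main theorem.

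**Theorem 1.** *Under Assumptions 1 and 2, for every model, every $w_0$ and all $n,N,t\ge1$,*
$$\mathcal E_t\ \ge\ c\,\min\left\{\Big(\frac{nt\Lambda}{\zeta}\Big)^{-\gamma},\ \Big(1+\frac{\Lambda U_t}{\zeta}\Big)^{-2\beta/d}\right\}.$$

Assumption 2 makes $\mathbb EJ_s$ nonincreasing, so $U_t\le t\sup_f(\mathbb EJ_1)_+$. Since $\gamma<2\beta/d$, we obtain a bound on the error alone.

**Corollary 1.** *If in addition $\sup_f\mathbb EJ_1\le Bn$ with $B\ge1$, then*
$$\mathcal E_t\ge c\,(1+Bnt\Lambda/\zeta)^{-2\beta/d}.$$

For alternating minimization, $\mathbb EJ_1\le\frac n2\,\mathbb E_{w_0}\|f_\theta-f\|_{L^2}^2$. So one may take $B=F^2+1$ whenever the initial network has mean square output at most $F^2$. If outputs are bounded by $F$, as Zhang et al. assume in their minimax comparison, this covers every initialization. A small error $\epsilon$ then requires
$$t\log(et)\ \ge\ \frac{c\,\zeta\,\epsilon^{-d/(2\beta)}}{Bn\log(eT)},$$
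whatever the number of clients.

The next consequence needs no condition on the first round.

**Corollary 2.** *Under Assumptions 1 and 2,*
$$\mathcal E_t+\frac{U_t}{nt}\ \ge\ c\,(1+nt\Lambda/\zeta)^{-\gamma}.$$

Up to logarithms, this is the minimax rate for the data of $t/\zeta$ clients. A guarantee that controls both the error and the time-averaged objective therefore gains nothing from further clients.

**Remark 2.** Suppose that $\zeta$ and $\lambda$ are fixed and $T$ is polynomial in $n$. Suppose also that the first round already has the objective value behind the published rate, namely $n^{d/(2\beta+d)}$ up to logarithms. Then Theorem 1 gives $\mathcal E_t\ge t^{-2\beta/d}n^{-\gamma}$ up to logarithms. Improving the exponent of $n$ thus takes polynomially many rounds.

## 4 Algorithm and a Matching Upper Bound

For a linear model $f_\theta(x)=\sum_k\theta_k\phi_k(x)$, exact alternation has a closed form. Let $w$ have means $\mu_k$ and variances $V_k$, and put $S_k=\sum_j\phi_k(x^i_j)^2$. The client's objective separates into a part for the mean and one part for each variance. The optimal mean, the optimal variances and the optimal value are, respectively,
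$$\arg\min_\theta\Phi(\theta),\qquad \frac{V_k}{1+V_kS_k/\zeta},\qquad \min_\theta\Phi(\theta)+\frac\zeta2\sum_k\log\Big(1+\frac{V_kS_k}{\zeta}\Big),\tag{3}$$
where $\Phi(\theta)=l^i(\theta)+\frac\zeta2\sum_k(\theta_k-\mu_k)^2/V_k$.

**Theorem 2.** *Let Assumption 1 hold with $\beta\le1$. Put $L=\log(ent)$ and $D=m^d$ for an integer $m\ge2$, and suppose that $t\ge C_1(1+D/n)L$, where $C_1$ is an absolute constant. There are a linear model with $T=2D$ and an initialization such that, for all sufficiently large $N$, exact alternation satisfies*
$$\mathcal E_t\le C\Big(D^{-2\beta/d}+\frac{L+\zeta}{nt}\Big),$$
$$U_t\le C\big(ntD^{-2\beta/d}+\zeta DL^2\big),\qquad \sup_f\mathbb EJ_1\le C\zeta nL .$$

Fix $\zeta$, let $t\ge2C_1L$, and let $nt$ be large. Up to logarithms:

- The choice $D\asymp(nt)^{d/(2\beta+d)}$ matches Corollary 2.
- If $\beta\le d/2$, the choice $D\asymp nt/L$ matches Corollary 1, with $B=O(L)$.
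- If $\beta\le d/2$, the intermediate values of $D$ match the trade-off of Theorem 1.

The model is a histogram with one additional dense feature that is rarely active. A factorized posterior sees only the diagonal of the Hessian. A client that encounters this feature therefore reports almost zero variance in every coordinate, while its estimates of the histogram heights are undisturbed. The server's variance then decays geometrically, at a cost in the objective.

**Remark 3.** The second choice of $D$ beats $(nt)^{-\gamma}$ by a polynomial factor. Hence $U_t$ cannot be dropped from Corollary 2. The model is built to show sharpness, and we do not claim that standard networks attain these rates.

## 5 An Example with Exponentially Many Rounds

Theorem 2 describes the best case over models. With correlated features, alternation can be far slower.

Take $f_\theta(x)=\theta\cdot x$ on $\mathbb R^2$ and let $N$ be even. Put $h=n/\zeta$ and $\varphi=1/(10\sqrt h)$. In place of the uniform design, half of the clients always observe $x_+=(1+\varphi,1-\varphi)$, and the others always observe $x_-=(1-\varphi,1+\varphi)$.

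The clients solve their problems exactly. The server averages their means and chooses any positive variances that do not exceed those in (2). This includes exact alternation. It also includes averaging the clients' standard deviations in the softplus parametrization of Zhang et al., because softplus is convex.

**Theorem 3.** *Let $\zeta\ge2$ and let $n/\zeta$ exceed an absolute constant. Let $w_0\in\mathcal Q$ be arbitrary, with mean $\mu_0$, and let $f=f_{\theta^\star}$ with $\theta^\star=\mu_0+(1,-1)$. With probability at least $1-Ce^{-cN}$, both of the following hold.*

*(i) $\mathrm{Err}_t\ge c\,\zeta/n$ for every $1\le t\le e^{cn/\zeta}$.*

*(ii) Along every minimizing sequence of $J$, all the $q^i$ converge weakly to the point mass at the pooled least-squares estimator.*

*That estimator has expected error at most $1/(4Nn)$.*

The objective thus makes full use of all $N$ clients, but the alternation gains at most a constant factor over one client for exponentially many rounds.

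## 6 Conclusions

For $\zeta\ge2$, alternating minimization of the pFedBayes objective acquires information at a pace set by the objective value, whatever the architecture and the number of clients. In the range described after Theorem 2, the resulting lower bound is sharp up to logarithms. Faster methods must leave this setting, for example by taking server steps with very small $\lambda$ or by aggregating statistics other than the posteriors. We have not treated $\zeta<2$, sharpness for $\beta>1$, or the error of the Bayesian model average.

## Appendix A Proof of Lemmas

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^g$.

### A.1 Proof of Lemma 1

The function $u\mapsto\min(u,\sqrt u)$ is increasing and concave and vanishes at $0$. Hence $\min(\rho,\sqrt\rho)$ is a metric, and so is $\Delta$ by Minkowski's inequality.

It suffices to compare $\rho$ with KL in one coordinate. Both are invariant under a common affine map, so consider
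$$\kappa=\mathrm{KL}\big(\mathcal N(\mu,\tau^2)\|\mathcal N(0,1)\big)=\tfrac12(\mu^2+\tau^2-1-2\log\tau).$$
From $\log\tau\le\tau-1$ we get
$$(\tau-1)^2\le\tau^2-1-2\log\tau.\tag{A.1}$$
Also $-\log\tau\le\kappa+\frac12$. Therefore $\cosh\rho-1\le\kappa/\tau\le\kappa e^{\kappa+1/2}$.

If $\kappa\le1$, then $\rho^2\le2e^{3/2}\kappa\le9\kappa$. If $\kappa>1$, then $e^\rho\le2+2\kappa e^{\kappa+1/2}\le e^{3\kappa}$. In both cases $\min(\rho^2,\rho)\le9\kappa$.

Now put $\kappa_s=\mathrm{KL}(w_s\|w_{s-1})$. The triangle inequality and Cauchy–Schwarz give
$$\Delta(w_{t-1},w_0)^2\le9\Big(\sum_{s=1}^{t-1}\sqrt{\kappa_s}\Big)^2\le9\log(et)\sum_{s=1}^{t-1}s\kappa_s.$$
All the $\mathbb EJ_s$ are finite, since $-n/2\le\mathbb EJ_s\le\mathbb EJ_1$. By Assumption 2 and summation by parts,
$$\lambda\zeta\sum_{s=1}^{t-1}s\,\mathbb E\kappa_s\le\sum_{s=1}^{t-1}s(\mathbb EJ_s-\mathbb EJ_{s+1})=\sum_{s=1}^t(\mathbb EJ_s-\mathbb EJ_t).\qquad\square$$

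### A.2 Proof of Lemma 2

After an affine change of each coordinate, $w_0=\mathcal N(0,I)$. We construct everything for one coordinate and then take products.

The hyperparameter is $\omega=(j,a)\in\mathbb Z\times\mathbb R$, and $w^\omega=\mathcal N(a,b_j^2)$ with $b_j^2=e^{(j-1)/4}$. Given $w=\mathcal N(\mu,\tau^2)$, let $j=\lfloor 8\log\tau+\frac12\rfloor$ and $b=b_j$. Then
$$e^{1/8}\le\tau^2/b^2\le e^{3/8}<\tfrac32 .$$
Set $\Pi_w=\delta_j\otimes\mathcal N(\mu,\tau^2-b^2)$. Under $\Gamma$, let $j$ have probabilities $2^{-|j|}/3$ and let $a$ be an independent standard Cauchy variable. Define
$$\Pi_0=\frac T{T+1}\,\Pi_{\mathcal N(0,1)}+\frac1{T+1}\,\Gamma .$$

**Cost of the hyperparameter.** Let $\rho=\rho(w,\mathcal N(0,1))$. Its definition gives
$$|\log\tau|\le\rho,\qquad \mu^2+(\tau-1)^2=2\tau(\cosh\rho-1),\qquad 1+\mu^2+\tau^2\le2e^{2\rho}.$$

If $\rho<1/16$, then $j=0$, and $\tau^2-b^2$ is bounded above and away from zero. Using the first component of $\Pi_0$,
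$$\mathrm{KL}(\Pi_w\|\Pi_0)\le\frac1T+C\big(\mu^2+(\tau-1)^2\big)\le\frac1T+C\rho^2.$$

If $\rho\ge1/16$, we use the second component. Since $|j|\le8\rho+1$ and $\tau^2-b^2\ge\tau^2/9$,
$$\begin{aligned}\mathrm{KL}(\Pi_w\|\Pi_0)&\le\log(T+1)+\log(3\cdot2^{|j|})-\tfrac12\log\big(2\pi e(\tau^2-b^2)\big)+\log\big(\pi(1+\mu^2+\tau^2)\big)\\&\le\log(T+1)+C(1+\rho).\end{aligned}$$

In both cases the cost is at most $1/T+C\log(eT)\min(\rho^2,\rho)$. Summing over the coordinates proves the first claim.

**Cost of a client.** Write $q=\mathcal N(u,v^2\tau^2)$ with $v>0$, and set
$$q^\omega=\mathcal N\big(u+v(a-\mu),\,v^2b^2\big).$$
Its mixture under $\Pi_w$ is Gaussian with mean $u$ and variance $v^2(\tau^2-b^2)+v^2b^2$, so it equals $q$. By (A.1),
$$\begin{aligned}2\int\mathrm{KL}(q^\omega\|w^\omega)\,d\Pi_w&=v^2-1-2\log v+\frac{(u-\mu)^2+(v-1)^2(\tau^2-b^2)}{b^2}\\&\le\frac{\tau^2}{b^2}\Big[v^2-1-2\log v+\frac{(u-\mu)^2}{\tau^2}\Big]\le3\,\mathrm{KL}(q\|w).\qquad\square\end{aligned}$$

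### A.3 A Testing Lemma

The following is a standard hypercube argument (see Tsybakov, 2009).

**Lemma A.1.** *Let Assumption 1 hold, and let $\theta$ be a random parameter with law $P_f$ under $f$.*

*(a) If some $\nu$ satisfies $\mathrm{KL}(P_f\|\nu)\le I$ for all $f\in\mathcal H$, then $\sup_f\mathbb E\,d_H^2(f_\theta,f)\ge c(1+I)^{-2\beta/d}$.*

*(b) If $\theta$ is computed from the $Nn$ samples and independent randomness, then $\sup_f\mathbb E\,d_H^2(f_\theta,f)\ge c(Nn)^{-\gamma}$.*

*Proof.* Fix a smooth function $0\le\psi\le1$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. Divide the cube into $D=m^d$ equal cells, and let $\psi_k$ be $\psi$ rescaled to cell $k$. Call the image of $[\frac14,\frac34]^d$ the core of the cell. For a small $c_0\in(0,1]$ and $\delta=c_0m^{-\beta}$, all the functions $f^z=\delta\sum_kz_k\psi_k$ with $z\in\{\pm1\}^D$ lie in $\mathcal H$.

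Let $z$ be uniform. Put $\hat z_k=1$ if $f_\theta\ge0$ on at least half of core $k$, and $\hat z_k=-1$ otherwise. Each $k$ with $\hat z_k\ne z_k$ contributes at least $c\delta^2/D$ to $d_H^2(f_\theta,f^z)$.

Suppose that the mutual information satisfies $I(z;\theta)\le D/8$. Donsker–Varadhan, relative to the product of the marginals, gives
$$\tfrac12\mathbb E\langle z,\hat z\rangle\le I(z;\theta)+D\log\cosh\tfrac12\le D/4 .$$
So at least $D/4$ signs are wrong on average, and the mean error is at least $c\delta^2$.

In case (a), $I(z;\theta)\le I$, and we take $m=\lceil(8+8I)^{1/d}\rceil$. In case (b), data processing gives $I(z;\theta)\le Nn\delta^2/2$, and we take $m=\lceil(4Nn)^{1/(2\beta+d)}\rceil$. $\square$

## Appendix B Proof of Theorems

### B.1 Proof of Theorem 1 and Corollary 2

We may assume $U_t<\infty$. Fix $f$, and apply Lemma 2 to $w=w_{t-1}$ and to each $q^i_t$. Put
$$H=\mathrm{KL}(\Pi_w\|\Pi_0),\qquad K=\frac1N\sum_i\mathrm{KL}(q_t^i\|w).$$
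By Lemmas 1 and 2, there is an absolute constant $C_0$ with
$$\mathbb EH\le1+\frac{C_0\Lambda}{\zeta}\big(U_t-t\,\mathbb EJ_t\big)<\infty.\tag{B.1}$$
Also $\zeta\,\mathbb EK\le\mathbb EJ_t+n/2<\infty$.

**A lower bound on the objective.** Consider two laws of $(\omega,\theta_1,\dots,\theta_N)$:
$$Q=\Pi_w(d\omega)\prod_i(q_t^i)^\omega(d\theta_i),\qquad Q_0=\Pi_0(d\omega)\prod_iw^\omega(d\theta_i).$$
The chain rule gives $\mathrm{KL}(Q\|Q_0)\le H+\frac32NK$. Under $Q$, each $\theta_i$ has law $q^i_t$. For every realization of the data, Donsker–Varadhan therefore gives
$$-\sum_i\mathbb E_{q_t^i}l^i\le H+\tfrac32NK+\log Z,\qquad Z=\mathbb E_{Q_0}\,e^{-\sum_il^i(\theta_i)}.$$
The law $Q_0$ does not depend on the data, and $e^{-\sum_i l^i(\theta_i)}$ is a likelihood ratio. Hence $\mathbb EZ=1$ and $\mathbb E\log Z\le0$. Since $\zeta-\frac32\ge\zeta/4$,
$$\mathbb EJ_t\ge\frac\zeta4\,\mathbb EK-\frac{\mathbb EH}{N}.\tag{B.2}$$

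Now draw a client $i$ uniformly and draw $\theta\sim q_t^i$. Let $P_f$ be the unconditional law of $\theta$. Then $\mathbb E\,d_H^2(f_\theta,f)=\mathbb E\,\mathrm{Err}_t$.

**The case $N\ge2C_0t\Lambda/\zeta$.** By (B.2), $-\mathbb EJ_t\le\mathbb EH/N$. Substituting this into (B.1) yields
$$\mathbb EH\le2+2C_0\Lambda U_t/\zeta.$$
Then (B.2) gives $\mathbb EK\le4U_t/\zeta+2\,\mathbb EH$.

The measure $\nu=\int w^\omega\,\Pi_0(d\omega)$ does not depend on $f$. By convexity, data processing and Lemma 2,
$$\mathrm{KL}(P_f\|\nu)\le\mathbb E\,\frac1N\sum_i\mathrm{KL}(q_t^i\|\nu)\le\mathbb EH+\tfrac32\mathbb EK\le C\Big(1+\frac{\Lambda U_t}\zeta\Big).$$
Lemma A.1(a) gives the second term of the minimum.

**The case $N<2C_0t\Lambda/\zeta$.** Lemma A.1(b) gives the first term. This proves Theorem 1.

For Corollary 2, put $x=nt\Lambda/\zeta$. We may assume $U_t/(nt)\le(1+x)^{-\gamma}$. Then $1+\Lambda U_t/\zeta\le2(1+x)^{1-\gamma}$. Since $(1-\gamma)2\beta/d=\gamma$, Theorem 1 gives $\mathcal E_t\ge c(1+x)^{-\gamma}$. $\square$

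### B.2 Proof of Theorem 2

**Construction.** Put $M=ent$ and $p=64L/(nt)$. For large $C_1$ we have $np\le1/4$.

Divide the cube into $D$ equal cells $R_1,\dots,R_D$, and let $\Omega$ be a large multiple of $m$. Let $r(x)\in\{-1,0,1\}$ be a function of $x_1$ with period $1/\Omega$ that takes each of the values $\pm1$ on a fraction $p/2$ of every period. Call $x$ *marked* if $r(x)\neq0$. Define
$$f_\theta(x)=\big(1-r(x)^2\big)\sum_{k=1}^D(\theta_k+\theta_k')\mathbf 1\{x\in R_k\}+A\,r(x)\sum_{k=1}^D(\theta_k-\theta_k'),$$
with $A^2=\zeta M^{258}$. Under $w_0$, all $2D$ coordinates are $\mathcal N(0,W_0/2)$, where $W_0=8M^{257}$.

**Reduction to a population recursion.** Redrawing $x_1$ uniformly within its period preserves the cell and changes $f(x)$ by at most $\Omega^{-\beta}$. The data can thus be coupled with ideal data in which $r$ is independent of $(x,y)$. Under this coupling the cells and the values of $r$ agree, and the responses differ by at most $\Omega^{-\beta}$.

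By (3), a client's mean is affine in its responses. Its optimal value is a quadratic in the responses minus $\frac12\sum_j(\varepsilon_j^i)^2$. The coefficients are continuous in the prior's parameters and take finitely many forms, according to the cells and the values of $r$. Each round is therefore a continuous function of the prior and of finitely many averages of i.i.d. terms, whose second moments are bounded uniformly in $f$.

Let $N,\Omega\to\infty$ with $n,t,m$ fixed. By Chebyshev's inequality and induction on $s$, the iterates, the $J_s$ and the squared errors off the marked set converge in probability. Their limits follow the *population recursion*, in which averages over clients are replaced by expectations over ideal data. The convergence is uniform in $f$, because the bounds below keep that recursion in a fixed compact set.

Finally, $\mathrm{Err}_t\le1$, $J_s\le J_1$, and $J_1$ is bounded in $L^2$. So it suffices to prove the three bounds for the population recursion.

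**One round.** We show by induction that $\theta_k$ and $\theta'_k$ have equal prior means and a common variance $W/2$. We suppress the cell index. Let $f_k$ be the mean of $f$ on $R_k$, and let $\eta$ be the prior mean of $\theta_k+\theta_k'$ minus $f_k$.

For one client, let $n_k$ count its unmarked points in $R_k$, and let $n_0$ count all its marked points. Put
$$a=\frac{n_kW}{\zeta+n_kW},\qquad b=\frac1{1+(n_k+A^2n_0)W/(2\zeta)},$$
$$\bar a=\mathbb Ea,\qquad \bar p=\mathbb P(n_0\ge1)\in[np/2,\,np].$$

The function $\Phi$ in (3) separates into the sums $\theta_k+\theta_k'$ and the differences $\theta_k-\theta'_k$. The mean of the sum moves by $u=a(\bar y-f_k-\eta)$, where $\bar y$ averages the $n_k$ responses, and $u=0$ if $n_k=0$. Given $n_k\ge1$, the variable $\bar y-f_k$ is centered and has variance at most $5/(4n_k)$. Since $a/n_k\le W/2$,
$$\mathbb Eu=-\bar a\eta,\qquad \mathbb Eu^2\le\bar a\big(\tfrac58W+\eta^2\big).$$

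Let $u'$ be the move of the difference. These moves have the same sign in all cells. Their total, multiplied by $A$, is the average of $ry$ over the marked points shrunk toward zero. Hence $\mathbb Eu'^2\le2/A^2$.

Reversing all signs of $r$ preserves the ideal law, fixes $u$ and negates $u'$. So $\mathbb Eu'=\mathbb E[uu']=0$. Thus (2) preserves the symmetry of the pair, and the new values are
$$\eta_+=(1-\bar a)\eta,\qquad W_+=W\,\mathbb Eb+\tfrac12\big(\operatorname{Var}u+\mathbb Eu'^2\big).$$

**Lower bound on the variance.** If $n_0=0$, then $b\ge1-a$. Since $D\ge2$, we have $\mathbb P(n_0=0\mid n_k)\ge1-2np$. Therefore
$$W_+\ge(1-2np)(1-\bar a)W.$$
Using $1-\bar a\ge1/(1+nW)$, we get
$$\frac{\eta_+^2}{W_+}\le\frac{\eta^2/W}{1-2np},\qquad \frac1{W_+}\le\frac{1/W+n}{1-2np}.$$
Now $(1-2np)^{-t}\le e^{4npt}=M^{256}$ and $|\eta_0|\le1$. So for all $s\le t$,
$$\frac{\eta_s^2}{W_s}\le\frac1{8M},\qquad W_s\ge M^{-257}.\tag{B.3}$$

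**Upper bound on the variance.** We always have $b\le1-a/2$, and $bW\le2\zeta/A^2$ when $n_0\ge1$. Hence $\mathbb Eb$ is at most both $1-\bar a/2$ and $1-\bar p+2\zeta/(A^2W)$. Combine these two bounds with weights $7/8$ and $1/8$, and use $\mathbb Eu^2\le\frac34\bar aW$. This gives
$$W_+\le\Big(1-\frac{\bar a}{16}-\frac{\bar p}8\Big)W+\frac{\zeta}{A^2}\le\Big(1-\frac{\bar a+\bar p}{16}\Big)W,\tag{B.4}$$
because $\zeta/A^2\le W/M\le\bar pW/16$. By (B.3) and (B.4),
$$\sum_{s=0}^{t-1}(\bar a_s+\bar p)\le16\log(W_0/W_t)\le CL.\tag{B.5}$$

**The error.** While $W\ge\zeta$, we have $\bar a\ge\frac12\mathbb P(n_k\ge1)\ge\frac18\min(1,n/D)$. For large $C_1$, (B.4) therefore brings $W$ below $\zeta$ within $t/4$ rounds. At least $t/2$ further rounds give
$$W_{t-1}\le\zeta e^{-\bar pt/32}\le\zeta/M.$$
The marked set contributes at most $p$ to the error. On the rest of a cell, the mean squared error is at most
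$$m^{-2\beta}+\mathbb E(\eta+u)^2+W_{t-1}\le m^{-2\beta}+3W_{t-1}.$$
This proves the bound on $\mathcal E_t$.

**The objective.** Evaluate $\Phi$ at $\theta_k=\theta'_k=f_k/2$. By (B.3), its expectation is at most $n(m^{-2\beta}+p)+\zeta D/M$.

The logarithmic terms in (3) contribute $\zeta\,\mathbb E\log(1/b)$ per cell. Since $1/b\le M^{C}$, the quantity $\log(1/b)$ is always at most $CL$, and it is at most $CLa$ when $n_0=0$. Thus
$$J_{s+1}\le n(m^{-2\beta}+p)+\frac{\zeta D}M+C\zeta L\sum_{\text{cells}}(\bar a_s+\bar p).$$
Summing over $s$ and applying (B.5) bounds $U_t$. For $J_1$, use $\sum_{\text{cells}}\bar a_0\le n$ and $D\bar p\le64DL/t\le Cn$. $\square$

### B.3 Proof of Theorem 3

Let $x_i\in\{x_+,x_-\}$ be the input of client $i$, and let $\bar y_i$ and $\bar\varepsilon_i$ be its mean response and mean noise. The variables $\sqrt h\,\bar\varepsilon_i$ are independent centered Gaussians of variance $1/\zeta\le1/2$.

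With probability at least $1-Ce^{-cN}$, in each of the two groups their empirical mean is at most $0.01$ in absolute value and their empirical variance $\Sigma_\pm$ is at most $0.6$. We work on this event.

For a prior with mean $\mu$ and variances $V_1,V_2$, put
$$\kappa_k=hV_k,\qquad G=\kappa_1+\kappa_2,\qquad g=\frac G{1+G},\qquad G_\pm=\sum_k\kappa_kx_{\pm,k}^2,$$
$$r_i=\sqrt h\,(\bar y_i-x_i\cdot\mu).$$
By (3), a client in group $\pm$ moves mean $k$ by $h^{-1/2}\kappa_kx_{i,k}r_i/(1+G_\pm)$ and returns the variance $V_k/(1+\kappa_kx_{i,k}^2)$.

Write the two group means of the $r_i$ as $\alpha\pm z$. Initially $|\alpha|\le0.01$ and $|z-0.2|\le0.01$. We prove by induction that
$$|\alpha_s|\le0.01,\qquad 0.15\le z_s\le0.25\qquad\text{for all }s\le e^{ch}.\tag{B.6}$$

**The variances collapse.** Under (B.6), $N^{-1}\sum_ir_i^2\le3/4$. Put $\xi=(1-\varphi)^2$, and take $h$ large enough that $\varphi\le0.01$. The new value of $\kappa=\kappa_k$ is at most
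$$\frac\kappa{1+\xi\kappa}+\frac34\cdot\frac{(1+\varphi)^2\kappa^2}{(1+\xi\kappa)^2}\le\frac{\kappa(1+1.8\,\xi\kappa)}{(1+\xi\kappa)^2}\le\frac\kappa{1+0.2\,\xi\kappa}.$$
So $1/\kappa_k$ grows by at least $1/6$ in each round. Whatever the initial variances, $g_s\le12/s$ for $s\ge1$.

**The mean stalls.** Since $x_{\pm,k}/(1+G_\pm)=(1+O(\varphi))/(1+G)$, the server changes $\sqrt h\,\mu_k$ by
$$m_k=\frac{\kappa_k}{1+G}\big(\alpha+O(\varphi)\big).$$
The new values of $\alpha$ and $z$ are $\alpha-m_1-m_2$ and $z-\varphi(m_1-m_2)$. Therefore
$$|\alpha_{s+1}|\le(1-g_s)|\alpha_s|+C\varphi g_s,\qquad |z_{s+1}-z_s|\le\varphi g_s\big(|\alpha_s|+C\varphi\big).$$
For large $h$, the first inequality preserves $|\alpha|\le0.01$. Summing it gives
$$\sum_{s<t}g_s|\alpha_s|\le0.01+C\varphi\sum_{s<t}g_s.$$
The second inequality then yields
$$|z_t-z_0|\le0.01\varphi+C\varphi^2\log(et)\le0.04$$
when $h$ is large and $t\le e^{ch}$. This closes the induction.

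**Proof of (i).** Draw $i$ uniformly from group $+$, draw $\theta\sim q_t^i$, and put $Y=x_+\cdot(\theta-\theta^\star)$. Given $i$, the variable $\sqrt h\,Y$ is Gaussian with mean $\sqrt h\,\bar\varepsilon_i-r_i/(1+G_+)$ and variance between $G_+/(1+G_+)$ and $2$.

If $G_+\le1$, then (B.6) gives $\sqrt h\,|\mathbb EY|\ge0.14/2-0.01=0.06$. If $G_+>1$, the conditional variance is at least $1/2$. In both cases $\mathbb E|Y|\ge0.06/\sqrt h$. Also $\mathbb EY^2\le5/h$. So for large $h$,
$$\mathbb E\min(|Y|,1)\ge\mathbb E|Y|-\mathbb EY^2\ge0.03/\sqrt h .$$
Since $1-e^{-y^2/8}\ge\min(y^2,1)/16$, Jensen's inequality gives $\mathrm{Err}_t\ge c/h$.

**Proof of (ii).** By (3), up to a term that does not depend on $w$, the quantity $\frac4\zeta\min_qJ(q,w)$ equals
$$\sum_\pm\Big[\frac{\Sigma_\pm+(\alpha\pm z)^2}{1+G_\pm}-\Sigma_\pm+\sum_k\log(1+\kappa_kx_{\pm,k}^2)\Big].$$
The inner sum of logarithms is at least $\log(1+G_\pm)\ge G_\pm/(1+G_\pm)$. Hence the whole expression is at least
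$$\sum_\pm\frac{0.4\,G_\pm+(\alpha\pm z)^2}{1+G_\pm}.$$
The expression tends to $0$ if $\alpha=z=0$ and the variances tend to $0$. Every minimizing sequence therefore has $G_\pm,\alpha,z\to0$.

Since $x_+$ and $x_-$ are linearly independent, $w$ converges to the point mass at the unique $\hat\theta$ that fits both group means. This is the pooled least-squares estimator. Each $\mathrm{KL}(q^i\|w)$ stays bounded along the sequence, so each Gaussian $q^i$ has the same limit.

Finally, $x_\pm\cdot(\hat\theta-\theta^\star)\sim\mathcal N(0,2/(Nn))$ unconditionally, so the expected error of $\hat\theta$ is at most $1/(4Nn)$. $\square$
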